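# A WILKS INEQUALITY FOR PERTURBATION SUBSAMPLING

Claude

*Autonomous unpublished manuscript*

*Abstract:* Inference from perturbation subsampling is usually justified by proving that the perturbed estimator is asymptotically normal. We show that a confidence region for a vector parameter does not need this. Suppose that independent observations are retained with a fixed probability $q$. Suppose also that, under some unknown matrix normalization, the perturbed estimator of a $k$-dimensional parameter is tight, has nondegenerate limit laws with mean zero, and changes negligibly when any one observation is deleted. As the sample size and the number of fits grow, the exponential tilting statistic of the fits is then stochastically bounded by $c\chi^2_k+k\{c-\log(1+c)\}$, where $c=q/(1-q)$. Nothing more is assumed about the rate, the limit law, the smoothness of the objective, or the number of nuisance parameters. The bound is sharp to within one degree of freedom. In regular problems, with pure Bernoulli weights and a slowly growing number of fits, the resulting 95% region is asymptotically the full-data Wald ellipsoid, with its radius enlarged by less than 15% if $q\le1/2$ and by less than 3% if $q\le1/10$. An additional stochastic weight enlarges the region by a factor that no valid choice of critical value removes.

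*Key words and phrases:* Confidence region, convex objective function, exponential tilting, invariance principle, perturbation, subsampling.

## 1. Introduction

Perturbing an objective function with random weights gives inference without estimating a Hessian or a density (Jin, Ying and Wei (2001)). For large-scale data, Yao and Jin (2024) multiply each weight by a Bernoulli variable, so that each fit uses only a subsample. They prove asymptotic normality for twice differentiable convex objectives in fixed dimension, and leave the choice of the weight distribution open. Ming et al. (2025) study random weighting in increasing dimension.

This theory rests on the perturbation distribution reproducing the sampling distribution. That can fail when the number of parameters is comparable to the sample size (El Karoui and Purdom (2018)). Even for a convex objective in fixed dimension, the rate can be unknown and the limit nonnormal (Knight (1998)). An analyst rarely knows which case applies.

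Several methods avoid bootstrap consistency. Classical subsampling needs a vanishing sampling fraction and a known or estimated rate (Politis and Romano (1994); Bertail, Politis and Romano (1999)). The $t$-test on a fixed number of batches uses asymptotic normality within each batch (Ibragimov and Müller (2010)). Closest in aim is the HulC of Kuchibhotla, Balakrishnan and Wasserman (2024), which is related to the typical values of Hartigan (1969) and needs only control of the median bias; see also Paul and Kuchibhotla (2024). For a vector parameter, it takes a convex or rectangular hull of estimates from disjoint batches. The number of batches grows with the dimension, and the hull does not approach the Wald ellipsoid.

In this paper, we prove that a likelihood-ratio statistic computed from the perturbed fits obeys a Wilks-type inequality, whether or not the perturbation distribution is consistent. The sampling fraction is fixed and may be, for example, one half. We require that the perturbed fit be asymptotically unbiased and nondegenerate on its own scale, and insensitive to the deletion of one observation. The critical value is explicit, and it depends on the weights only through the Bernoulli probability. This gives a minimax answer, for this statistic, to the question of which weights to use.

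The proof combines two ideas from probability. The first is the decomposition of a Gaussian measure into low-dimensional Gaussian pieces by stochastic localization (Eldan (2013, 2022); Klartag (2018)). The second is the invariance principle of Mossel, O'Donnell and Oleszkiewicz (2010), which we adapt to arbitrary sample spaces under a deletion condition. We prove the versions we need.

Section 2 defines the region, and Section 3 states its coverage properties. Section 4 studies its size and the choice of weights. Section 5 gives two applications, and Section 6 concludes. The proofs are in the Supplementary Material at the end of the paper.

## 2. A Confidence Region from Perturbation Subsampling

### 2.1. Optimization of a perturbed objective function

Let $Z_1,\dots,Z_n$ be independent, but not necessarily identically distributed. Let $\beta_0\in\mathbb R^d$ minimize $\sum_iEf(\beta,Z_i)$, where $f$ is convex in $\beta$. The target $\theta_0$ consists of $k$ coordinates of $\beta_0$. The number $k$ is fixed, whereas $d$, $f$, and the laws of the $Z_i$ may change with $n$.

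Following Yao and Jin (2024), let $W_i=U_iV_i$. The $U_i$ are i.i.d. $\mathrm{Bernoulli}(q)$, the $V_i$ are i.i.d. and nonnegative, and the two sequences are independent of each other and of the data. The perturbed fit $\tilde\theta_n$ consists of the target coordinates of

$$\tilde\beta_n=\operatorname*{argmin}_{\beta}\sum_{i=1}^nW_if(\beta,Z_i).\tag{2.1}$$

We call $\{(i,W_i,Z_i):U_i=1\}$ the *weighted subsample*. If the minimizer does not exist or is not unique, we use any measurable rule that depends only on the weighted subsample and returns a minimizer when there is one. Theorems 1–3 hold for any $\mathbb R^k$-valued measurable function $\tilde\theta_n$ of the weighted subsample, whether or not it comes from (2.1).

### 2.2. The confidence region

Put $c=q/(1-q)$, and let $\chi^2_{k,\alpha}$ be the upper $\alpha$ quantile of $\chi^2_k$.

**Algorithm 1:** A tilting region from repeated perturbation subsampling.

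1. **Estimation**: Draw $M$ independent weight vectors, and compute the fits $\tilde\theta_{n,1},\dots,\tilde\theta_{n,M}$.
2. **Tilting**: For $\theta\in\mathbb R^k$, let
$$\ell_n(\theta)=-2\log\inf_{\lambda\in\mathbb R^k}\frac1M\sum_{l=1}^M\exp\{\lambda^T(\tilde\theta_{n,l}-\theta)\}.\tag{2.2}$$
3. **Calibration**: Report $\mathcal C_n=\{\theta:\ell_n(\theta)\le t_\alpha\}$, where
$$t_\alpha=c\chi^2_{k,\alpha}+k\{c-\log(1+c)\}.\tag{2.3}$$

**Remark 1.** By convex duality, $\ell_n(\theta)$ is the minimum of $2\sum_l\pi_l\log(M\pi_l)$ over probability vectors with $\sum_l\pi_l\tilde\theta_{n,l}=\theta$. It is the exponential tilting statistic of Efron (1981), a relative of empirical likelihood (Owen (1990)), applied to the fits instead of the observations. The region is convex and affine equivariant. Evaluating (2.2) is a $k$-dimensional convex problem that does not use the data again.

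## 3. Theoretical Results

We write $E^*$ for the expectation given the data, and $\|\cdot\|$ for the Euclidean norm. Let $\tilde\theta_n^{(i)}$ be the fit obtained after setting $U_i=0$, with all other weights unchanged. We assume that there are nonrandom invertible $k\times k$ matrices $A_n$ with the following two properties.

**Assumption 1.** *The sequence $S_n=A_n(\tilde\theta_n-\theta_0)$ is tight. Each of its limit laws has mean zero and is not concentrated on a hyperplane.*

**Assumption 2.** *We have $\max_{i\le n}\|A_n(\tilde\theta_n-\tilde\theta_n^{(i)})\|\to0$ in probability.*

Both assumptions concern the unconditional behavior of a single fit. Neither compares the conditional distribution with the sampling distribution. The matrices $A_n$ need not be known, and may give different rates in different directions. The limit laws need not be symmetric or have finite variances.

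Our main theorem bounds the tilting statistic by the random variable

$$B_k=c\chi^2_k+k\{c-\log(1+c)\}.$$

**Theorem 1.** *Let $q\in(0,1)$ be fixed, and let $M=M_n\to\infty$ at any rate. Under Assumptions 1 and 2, for every law of the $V_i$ and every $t$,*

$$\limsup_{n\to\infty}\Pr\{\ell_n(\theta_0)\ge t\}\le\Pr(B_k\ge t).\tag{3.1}$$

*In particular, $\liminf_n\Pr(\theta_0\in\mathcal C_n)\ge1-\alpha$.*

**Remark 2.** Assumption 2 cannot be dropped. Let the $Z_i$ be uniform on $[\theta_0-1,\theta_0]$, and let $\tilde\theta_n$ be the subsample maximum plus $1/(nq)$. Assumption 1 holds with $A_n=nq$. With probability tending to $e^{-1/q}$, the full-data maximum is below $\theta_0-1/(nq)$. Every fit then lies below $\theta_0$, and $\ell_n(\theta_0)=\infty$.

For a convex objective in fixed dimension, Assumption 2 follows from the usual local analysis.

**Corollary 1.** *Let $d$ and $q$ be fixed, and let $\tilde\theta_n$ come from (2.1). For positive numbers $a_n$ and $\tau_n$, put*

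$$h_{n,i}(u)=\tau_nW_i\{f(\beta_0+u/a_n,Z_i)-f(\beta_0,Z_i)\}.$$

*Suppose that $\max_i|h_{n,i}(u)|\to0$ in probability for each $u$. Suppose that $\sum_ih_{n,i}$ converges in finite-dimensional distributions to a finite convex process with an almost surely unique minimizer. If the target coordinates of this minimizer have mean zero and are not concentrated on a hyperplane, then Assumptions 1 and 2 hold with $A_n=a_nI$.*

The same critical value also works when the sampling fraction tends to zero. This case is easier, and follows from the projection argument used for subsample ensembles (Peng, Coleman and Mentch (2022)). It needs stronger moment and bias conditions, but not Assumption 2.

**Theorem 2.** *Let $q=q_n\to0$ and $M_nq_n\to\infty$. Suppose that $ES_nS_n^T\to I$, that $\|S_n\|^2$ is uniformly integrable, and that $\|ES_n\|=o(q_n^{1/2})$. Then $\liminf_n\Pr(\theta_0\in\mathcal C_n)\ge1-\alpha$.*

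## 4. Efficiency and the Choice of Weights

In this section, $q$ and the law of $V_i$ are fixed, with $EV_i=1/q$ and $\operatorname{var}(V_i)=b^2<\infty$. Thus, $v=\operatorname{var}(W_i)=1/q-1+b^2q$. A statement holds *for slowly growing $M$* if there is a sequence $M_n^0\to\infty$ such that it holds whenever $M_n\to\infty$ and $M_n\le M_n^0$.

The next theorem shows that the region adapts to the unknown rate, and gives its shape in regular problems.

**Theorem 3.** *The following statements hold for slowly growing $M$.*

*(i) If $S_n$ converges to a law $\mu$ with $\int e^{\delta\|s\|}\mu(ds)<\infty$ for some $\delta>0$, then $\sup_{\theta\in\mathcal C_n}\|A_n(\theta-\theta_0)\|=O_P(1)$.*

*(ii) Let $\hat\theta_n$ be the full-data estimator, with a positive definite asymptotic covariance matrix $\Omega/n$. Suppose that the conditional law of $\sqrt n(\tilde\theta_n-\hat\theta_n)$ converges in probability to $N(0,v\Omega)$. Then $\sqrt n(\mathcal C_n-\hat\theta_n)$ converges in probability, in the Hausdorff distance, to $\{h:h^T\Omega^{-1}h\le\kappa^2\chi^2_{k,\alpha}\}$, where*

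$$\kappa^2=\left(1+\frac{b^2q^2}{1-q}\right)\left[1+\frac{k}{\chi^2_{k,\alpha}}\left\{1-\frac{\log(1+c)}{c}\right\}\right].\tag{4.1}$$

The conditional normality in (ii) is the conclusion of Theorem 1 of Yao and Jin (2024). The number $\kappa$ is the ratio of the radius of $\mathcal C_n$ to that of the full-data Wald ellipsoid. Table 1 evaluates it.

Table 1. The ratio $\kappa$ in (4.1) for $\alpha=0.05$ and $b=0$.

| $q$ | $k=1$ | $k=2$ | $k=5$ | $k=20$ | supremum over $k$ |
|---|---|---|---|---|---|
| 0.50 | 1.039 | 1.050 | 1.067 | 1.093 | 1.143 |
| 0.25 | 1.018 | 1.023 | 1.030 | 1.043 | 1.066 |
| 0.10 | 1.007 | 1.009 | 1.012 | 1.016 | 1.026 |

Our last theorem shows how little room there is to lower the critical value.

**Theorem 4.** *Suppose that $V_i>0$ almost surely. The following statements hold for slowly growing $M$.*

*(i) For each $k\ge2$, there is an estimator satisfying Assumptions 1 and 2 for which $\ell_n(\theta_0)\xrightarrow{D}B_{k-1}$.*

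*(ii) For each $k\ge1$, there are convex quadratic objectives, of growing dimension $d$, for which (2.1) satisfies Assumptions 1 and 2 and $\ell_n(\theta_0)\xrightarrow{D}c\chi^2_k$. If the Bernoulli step is omitted, so that $q=1$, the same construction gives $\ell_n(\theta_0)\to\infty$ in probability.*

**Remark 3.** By (i), the bound (3.1) is sharp to within one degree of freedom, including its additive term. By (ii), every critical value for $\ell_n$ that is valid under Assumptions 1 and 2 is at least $c\chi^2_{k,\alpha}$, whatever the law of the positive weights $V_i$. Hence, the first factor in (4.1) cannot be removed. For each $q$, a constant $V_i$ gives the smallest region in regular problems. Without the Bernoulli step, no finite critical value is valid under these assumptions.

## 5. Application

### 5.1. Median regression with an unknown rate

Let $y_i=x_i^T\beta_0+\varepsilon_i$ with i.i.d. observations. Suppose that $x_i$ is bounded and independent of $\varepsilon_i$, and that $Ex_ix_i^T$ is nonsingular. Take $f=|y-x^T\beta|$ and the weights of Section 4. As in Knight (1998), suppose that

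$$\Pr(\varepsilon_i\le t)-\tfrac12\sim a\operatorname{sign}(t)|t|^\gamma\quad\text{as }t\to0,$$

where $a>0$ and $\gamma>0$ are unknown. The regular case is $\gamma=1$.

Apply Corollary 1 with $a_n=n^{1/(2\gamma)}$ and $\tau_n=a_n/\sqrt n$. Then $|h_{n,i}(u)|\le W_i|x_i^Tu|/\sqrt n$, and the maximum of these bounds tends to zero in probability. For $\varepsilon\ne0$,

$$|\varepsilon-t|-|\varepsilon|=-t\operatorname{sign}(\varepsilon)+2\int_0^t\{1(\varepsilon\le s)-1(\varepsilon\le0)\}\,ds.$$

The linear terms obey the central limit theorem, and the sum of the integral terms has a variance tending to zero. The limit process is therefore $D(u)-u^TG$, where $G$ is a nondegenerate centered normal vector and $D(u)=2aE|x^Tu|^{\gamma+1}/(\gamma+1)$.

The minimizer is $(\nabla D)^{-1}(G)$. The map $(\nabla D)^{-1}$ is an odd homeomorphism, and is homogeneous of degree $1/\gamma$. Thus, the minimizer has mean zero and full support, and Algorithm 1 is asymptotically valid for every $\gamma>0$. For $\gamma\ge1/2$ and slowly growing $M$, Theorem 3(i) shows that the region has diameter $O_P(n^{-1/(2\gamma)})$.

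### 5.2. Least squares with many covariates

Consider a linear model with a fixed design, and let $V_i$ be constant. Let the errors be independent, centered, and uniformly sub-Gaussian, with variances bounded away from zero. They may be skewed and heteroscedastic. When the retained design has full column rank, write $\tilde\theta_n-\theta_0=\sum_{U_i=1}w_i\varepsilon_i$, and let $p_i$ be the leverage of observation $i$ in the subsample.

Suppose that, with probability tending to one, the rank is full and the eigenvalues of $\sum_iA_nw_iw_i^TA_n^T$ lie in a fixed compact subset of $(0,\infty)$. Suppose also that

$$\max_{i:U_i=1}\frac{\|A_nw_i\|^2\log n}{1-p_i}\to0\quad\text{in probability.}$$

By Lindeberg's theorem, conditional on the $U_i$, every limit law of $S_n$ is a mixture of centered normal laws with covariances in a compact set of positive definite matrices. This gives Assumption 1.

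Deleting observation $i$ changes the fit by $-w_i\hat\varepsilon_i/(1-p_i)$, where $\hat\varepsilon_i$ is its residual. Given the $U_i$, the variables $\hat\varepsilon_i/(1-p_i)^{1/2}$ are uniformly sub-Gaussian, so their largest absolute value is $O_P(\sqrt{\log n})$. This gives Assumption 2. Neither step uses $d/n\to0$.

Variance corrections designed for this model are available (Cattaneo, Jansson and Newey (2018)). Algorithm 1 covers it with the same calibration as in Section 5.1.

## 6. Discussion

Under Assumptions 1 and 2, Bernoulli subsampling supports joint inference even when the perturbation distribution is not a consistent estimate of the sampling distribution. The price in regular problems is the explicit factor (4.1).

The results have limits. They do not correct a bias that is comparable to the spread of the fit. They are asymptotic in both $n$ and $M$, with $k$ fixed, and we have not studied finite-sample accuracy. It remains open to obtain error rates, to let $k$ grow, and to close the gap of one degree of freedom between Theorems 1 and 4.

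## Supplementary Material

For a probability measure $\nu$ and a function $g$, write $\nu(g)=\int g\,d\nu$. For vector-valued $g$, define

$$\ell(\nu;g)=-2\log\inf_\lambda\nu(e^{\lambda^Tg}),$$

and write $\ell(\nu)$ when $g$ is the identity. The symbol $\le_{st}$ denotes the stochastic order. Throughout, $\Gamma$ and $\Gamma'$ are independent standard normal vectors of the same dimension.

### S1. The inequality in Gaussian space

**Lemma 1.** *Let $g:\mathbb R^N\to\mathbb R^k$ be bounded and measurable, with $Eg(\Gamma)=0$. Let $P_\Gamma=N(\sqrt q\,\Gamma,(1-q)I)$. Then $\ell(P_\Gamma;g)\le_{st}B_k$, for every $N$.*

*Proof.* The function $m(z)=Eg(\sqrt q\,z+\sqrt{1-q}\,\Gamma')$ is smooth and has bounded second derivatives. For $a\in\mathbb R^N$ and $\Sigma\succeq0$, let

$$\Psi(a,\Sigma)=Em(a+\Sigma^{1/2}\Gamma).$$

Then $\Psi$ is continuous, and $\Psi(0,I)=0$.

*Step 1: Localization.* We construct a random pair $(a,\Sigma)$ such that $N(0,I)$ is the mixture of the laws $N(a,\Sigma)$ and, almost surely,

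$$0\preceq\Sigma\preceq I,\qquad\operatorname{rank}\Sigma\le k,\qquad\Psi(a,\Sigma)=0.\tag{S.1}$$

Fix $h\in(0,1)$, and start from $(0,I)$. Stop if the current $\Sigma$ has at most $k$ eigenvalues that are at least $h$. Otherwise, the corresponding eigenvectors span a space of dimension at least $k+1$. Choose, measurably, a unit vector $u$ in that space with $\nabla_a\Psi(a,\Sigma)u=0$. With a new standard normal variable $\xi$, move to

$$a'=a+\sqrt h\,\xi u,\qquad\Sigma'=\Sigma-huu^T.$$

Then $0\preceq\Sigma'\preceq\Sigma$, and $N(a,\Sigma)$ is the mixture of $N(a',\Sigma')$ over $\xi$. In particular, $\Psi$ is a martingale along this process. The trace falls by $h$ at each step, so there are at most $N/h$ steps.

By Taylor's theorem and the choice of $u$,

$$\|\Psi(a',\Sigma)-\Psi(a,\Sigma)\|\le Ch\xi^2.$$

Moreover, $\Psi(a',\Sigma)$ is the average of $\Psi(a'+\sqrt h\,\xi'u,\Sigma')$ over a standard normal $\xi'$, so $\|\Psi(a',\Sigma)-\Psi(a',\Sigma')\|\le Ch$. Here, $C$ depends only on $m$. The martingale increments have second moments of order $h^2$. Hence, the final pair $(a_h,\Sigma_h)$ satisfies $E\|\Psi(a_h,\Sigma_h)\|^2=O(h)$.

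These pairs are tight, because $E\|a_h\|^2\le N$. Any weak limit as $h\to0$ satisfies (S.1) and the mixture identity.

*Step 2: Change of measure.* Realize $\Gamma=a+\Sigma^{1/2}\zeta$, where $\zeta$ is standard normal and independent of $(a,\Sigma)$. Let

$$P_0=N(\sqrt q\,a,(1-q)I+q\Sigma).$$

Then $P_0(g)=\Psi(a,\Sigma)=0$. By Jensen's inequality, for every $\lambda$,

$$\log P_\Gamma(e^{\lambda^Tg})\ge\lambda^TP_0(g)-\mathrm{KL}(P_0\|P_\Gamma)=-\mathrm{KL}(P_0\|P_\Gamma).\tag{S.2}$$

The formula for the Kullback–Leibler divergence between normal laws gives

$$\ell(P_\Gamma;g)\le c\,\zeta^T\Sigma\zeta+\operatorname{tr}(c\Sigma)-\log\det(I+c\Sigma).$$

By (S.1), $\zeta^T\Sigma\zeta\le_{st}\chi^2_k$, conditional on $(a,\Sigma)$. Because $t-\log(1+t)$ increases on $[0,\infty)$, the last two terms sum to at most $k\{c-\log(1+c)\}$. ∎

### S2. A Gaussian representation of perturbation subsampling

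**Lemma 2.** *Fix $q\in(0,1)$ and a compact convex subset $\mathcal K$ of a Euclidean space. For each $n$, let $F$ be a $\mathcal K$-valued function of the weighted subsample. Let $F_i$ be its value after setting $U_i=0$, and let $\Delta=\max_i\|F-F_i\|$. If $E\Delta\to0$, then there are measurable maps $H_n:\mathbb R^{N_n}\to\mathcal K$ such that the Wasserstein-1 distance between the laws of*

$$E^*F\qquad\text{and}\qquad E\{H_n(\sqrt q\,\Gamma+\sqrt{1-q}\,\Gamma')\mid\Gamma\}$$

*tends to zero.*

*Proof.* Let $R=\max_{y\in\mathcal K}\|y\|$.

*Step 1: A multilinear expansion.* Choose finite-valued functions $\bar Z_i$ of $Z_i$ such that $E(F\mid\bar Z)$ is within $1/n$ of $E^*F$ in $L^2$. Replace $F$, $F_i$, and $\Delta$ by their conditional expectations given $(U,\bar Z)$. We may thus assume that each $Z_i$ is finite-valued, and that these three quantities are functions of $Y_1,\dots,Y_n$, where $Y_i=Z_i$ if $U_i=1$ and $Y_i$ is a blank otherwise. It remains true that $F\in\mathcal K$, that $F_i$ does not depend on $Y_i$, and that $\|F-F_i\|\le\Delta$.

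Let the vector $e_i$ list an orthonormal basis of the mean-zero functions of $Z_i$. Then

$$\phi_i=\left(\frac{U_i-q}{\sqrt{q(1-q)}},\ \frac{U_ie_i}{\sqrt q}\right)$$

lists an orthonormal basis of the mean-zero functions of $Y_i$. Hence, $F=Q(\phi)$ for a polynomial $Q$ that is affine in each block $\phi_i$. By independence,

$$E^*F=Q(\phi'),\qquad\phi_i'=E^*\phi_i=(0,\sqrt q\,e_i).$$

Using independent standard normal variables, define the Gaussian blocks

$$X_i=(X_{i0},\ \sqrt q\,\Gamma_i+\sqrt{1-q}\,\Gamma_i'),\qquad X_i'=E(X_i\mid\Gamma)=(0,\sqrt q\,\Gamma_i).$$

The first two moments of $X_i$ match those of $\phi_i$, and those of $X_i'$ match those of $\phi_i'$.

*Step 2: Small increments after smoothing.* Fix $\rho\in[2^{-1/2},1)$, and put $p=1+\rho^{-2}\in(2,3]$. Let $J_i$ be i.i.d. $\mathrm{Bernoulli}(\rho)$. Let $\tilde Y_i=Y_i$ if $J_i=1$, and let $\tilde Y_i$ be an independent copy of $Y_i$ otherwise. Then $Q(\rho\phi)=E\{F(\tilde Y)\mid Y\}$.

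Let $Q_i$ be the sum of the monomials of $Q$ that involve block $i$. Conditioning on $J_i$ gives

$$Q_i(\rho\phi)=\frac{E\{F(\tilde Y)(J_i-\rho)\mid Y\}}{1-\rho}.$$

Bessel's inequality, conditional on $Y$, now yields $\sum_i\|Q_i(\rho\phi)\|^2\le R^2/(1-\rho)$. Given $Y$, the variable $F_i(\tilde Y)$ is independent of $J_i$, so we may replace $F$ by $F-F_i$ in the display. Thus, $\|Q_i(\rho\phi)\|\le E\{\Delta(\tilde Y)\mid Y\}/(1-\rho)$. Because $0<p-2\le1$, these two bounds and Jensen's inequality give

$$\sum_iE\|Q_i(\rho\phi)\|^p\le R^2(1-\rho)^{1-p}(E\Delta)^{p-2}\to0.\tag{S.3}$$

*Step 3: Replacement.* Let $w$ be any hybrid vector whose $j$th block is either $\phi_j$ or $X_j$. We claim that

$$E\|Q_i(\rho^2w)\|^p\le E\|Q_i(\rho\phi)\|^p.\tag{S.4}$$

Condition on the non-Gaussian blocks. For a multilinear polynomial, multiplying the Gaussian arguments by $\rho$ is the Ornstein–Uhlenbeck operator with correlation $\rho$. This operator is a contraction from $L^2$ to $L^p$, because $\rho^2(p-1)=1$ (Nelson (1973)). We may therefore remove one factor $\rho$ from the Gaussian blocks and pass to the conditional $L^2$ norm. That norm is unchanged when each $X_j$ is replaced by $\phi_j$, and is then at most the conditional $L^p$ norm. The extra factor $\rho$ on the other blocks is an averaging operator, which contracts $L^p$. This proves (S.4).

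The same bound holds for the corresponding hybrid $w'$ of the blocks $\phi_j'$ and $X_j'$, because $Q_i(\rho^2w')=E\{Q_i(\rho^2w)\mid Z,\Gamma\}$.

Let $\omega$ have bounded derivatives of orders one to three. In $E\omega\{Q(\rho^2\phi)\}$, replace the blocks $\phi_i$ by $X_i$ one at a time, and expand $\omega$ to second order in the terms containing the current block. The terms of orders zero, one, and two agree. The remainder at an increment $z$ is at most $C_\omega\|z\|^p$. By (S.3) and (S.4), the total error tends to zero. The same argument applies to the primed blocks.

Mollification extends this conclusion uniformly to 1-Lipschitz $\omega$. Hence, the Wasserstein distance between the laws of $Q(\rho^2\phi)$ and $Q(\rho^2X)$ tends to zero, as does that between the laws of $Q(\rho^2\phi')$ and $Q(\rho^2X')$.

*Step 4: Conclusion.* The vector $Q(\rho^2\phi)$ is an average of values of $F$, so it lies in $\mathcal K$. By Step 3, $E\operatorname{dist}\{Q(\rho^2X),\mathcal K\}\to0$. Define $H_n$ by projecting $Q(\rho^2X)$ onto $\mathcal K$ and averaging over the variables $X_{i0}$. Then

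$$E\big\|E\{H_n(\sqrt q\,\Gamma+\sqrt{1-q}\,\Gamma')\mid\Gamma\}-Q(\rho^2X')\big\|\to0.$$

Finally, the homogeneous parts of $Q(\phi')$ are orthogonal. The part of degree $j$ has a second moment at most $q^j$ times that of the corresponding part of $Q(\phi)$. Therefore,

$$E\|Q(\phi')-Q(\rho^2\phi')\|^2\le R^2\sup_{j\ge1}q^j(1-\rho^{2j})^2.$$

This bound does not depend on $n$, and tends to zero as $\rho\uparrow1$. Letting $\rho=\rho_n\uparrow1$ slowly enough completes the proof. ∎

### S3. Proof of Theorem 1

Let $\nu_n$ be the conditional law of $S_n$ given the data, and let $\hat\nu_n$ be the empirical law of its $M$ replicates. Because $A_n$ is invertible, $\ell_n(\theta_0)=\ell(\hat\nu_n)$.

Tightness of $S_n$ implies tightness of the random measures $\nu_n$. It suffices to consider a subsequence along which $\nu_n$ converges in distribution to a random probability measure $\nu$. Then $\mu=E\nu$ is the limit law of $S_n$. Because $M\to\infty$, $\hat\nu_n$ also converges in distribution to $\nu$.

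*Step 1: Bounded functions.* We show that

$$\ell(\nu;g)\le_{st}B_j\quad\text{for every bounded Lipschitz }g:\mathbb R^k\to\mathbb R^j\text{ with }\mu(g)=0.\tag{S.5}$$

Fix $\lambda_1,\dots,\lambda_r\in\mathbb R^j$, and consider the bounded Lipschitz map

$$s\mapsto\big(g(s),e^{\lambda_1^Tg(s)},\dots,e^{\lambda_r^Tg(s)}\big).$$

Let $F$ be its value at $S_n$, and let $\mathcal K$ be the closed convex hull of its range. By convexity, every point $(y,u_1,\dots,u_r)\in\mathcal K$ satisfies $u_i\ge e^{\lambda_i^Ty}$ for all $i$.

Assumption 2 gives $E\Delta\to0$, so Lemma 2 supplies maps $H_n=(y_n,u_{n,1},\dots,u_{n,r})$. Wasserstein convergence gives $Ey_n(\Gamma)\to\mu(g)=0$. Consequently,

$$\min_iP_\Gamma(u_{n,i})\ge\min_iP_\Gamma(e^{\lambda_i^Ty_n})\ge\{1-o(1)\}\exp\left\{-\tfrac12\ell\big(P_\Gamma;y_n-Ey_n(\Gamma)\big)\right\}.$$

The left side converges in distribution to $\min_i\nu(e^{\lambda_i^Tg})$. Lemma 1 therefore gives $-2\log\min_i\nu(e^{\lambda_i^Tg})\le_{st}B_j$. Letting the finite set of $\lambda_i$ increase to a dense set proves (S.5).

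*Step 2: The support of $\nu$.* Let $O$ be an open ball with $\mu(O)>0$. Let $h\ge0$ be a bounded Lipschitz function that is positive exactly on $O$, and put $g=h-\mu(h)$. If $\nu(O)=0$, then $g$ is a negative constant $\nu$-almost everywhere, and $\ell(\nu;g)=\infty$. By (S.5), this has probability zero.

Taking a countable base of balls, we find that the support of $\nu$ almost surely contains that of $\mu$. Assumption 1 then implies that, almost surely,

$$\nu\{s:e^Ts>0\}>0\quad\text{for every }e\ne0.\tag{S.6}$$

*Step 3: Removing the truncation.* Let $\pi_L$ be the projection onto the ball of radius $L$ about zero, and let $g_L=\pi_L-\mu(\pi_L)$. By Assumption 1, $\mu(\pi_L)\to0$ as $L\to\infty$. Also, $e^{\lambda^T\pi_L(s)}\le\max(1,e^{\lambda^Ts})$. Hence, $\nu(e^{\lambda^Tg_L})\to\nu(e^{\lambda^Ts})$ whenever the latter is finite. It follows that $\ell(\nu)\le\liminf_L\ell(\nu;g_L)$. By (S.5) and Fatou's lemma,

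$$\ell(\nu)\le_{st}B_k.\tag{S.7}$$

*Step 4: Upper semicontinuity.* By Skorokhod's theorem, we may assume that $\hat\nu_n\to\nu$ weakly, almost surely. Fix an outcome at which (S.6) also holds. Choose $\lambda_n$ such that $\hat\nu_n(e^{\lambda_n^Ts})$ is within $1/n$ of its infimum, which is at most one.

The sequence $\lambda_n$ is bounded. Otherwise, along a subsequence, $\|\lambda_n\|\to\infty$ and $\lambda_n/\|\lambda_n\|\to e$. By (S.6), some open ball of positive $\nu$-measure has $e^Ts$ bounded below by a positive constant. This would force $\hat\nu_n(e^{\lambda_n^Ts})\to\infty$.

Along any subsequence with $\lambda_n\to\lambda$, weak convergence and locally uniform convergence of the nonnegative integrands give $\liminf\hat\nu_n(e^{\lambda_n^Ts})\ge\nu(e^{\lambda^Ts})$. Therefore,

$$\limsup_n\ell(\hat\nu_n)\le\ell(\nu).\tag{S.8}$$

Together with (S.7), this proves (3.1). ∎

### S4. Proofs of Corollary 1 and Theorem 2

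*Proof of Corollary 1.* Put $L_n=\sum_ih_{n,i}$. For finite convex processes, finite-dimensional convergence implies convergence in distribution in the locally uniform topology. When the limit has a unique minimizer, the minimizers $u_n$ converge jointly with the processes (Hjort and Pollard (1993); Knight (1998)). This gives Assumption 1. It also shows that, for each $\epsilon>0$, the gap

$$\inf_{\|u-u_n\|=\epsilon}L_n(u)-L_n(u_n)$$

converges in distribution to a strictly positive variable.

Each $h_{n,i}$ is convex and vanishes at zero, so $h_{n,i}(u)\ge-h_{n,i}(-u)$. Its absolute value on a cube centered at zero is therefore at most its largest value at the vertices. Thus, $\max_i|h_{n,i}|\to0$ in probability, uniformly on compact sets. With probability tending to one, each convex function $L_n-h_{n,i}$ is then larger on the sphere $\|u-u_n\|=\epsilon$ than at $u_n$. All its minimizers lie inside that sphere, which gives Assumption 2. ∎

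*Proof of Theorem 2.* Let $\bar S$ be the mean of the $M$ replicates of $S_n$, and let $\xi_i=E(S_n\mid Z_i)-ES_n$. The expansion in Lemma 2, now with countable bases, shows that $E^*$ multiplies the second moment of the component of degree $j$ by at most $q^j$. Hence,

$$\bar S=ES_n+\sum_i\xi_i+O_P(q+M^{-1/2}),\qquad\operatorname{cov}\Big(\sum_i\xi_i\Big)\preceq q\operatorname{cov}(S_n).$$

Split $S_n$ according to whether $\|S_n\|\le L$, and split $\xi_i=\xi_i'+\xi_i''$ accordingly. The fit uses $Z_i$ only when $U_i=1$, so $\|\xi_i'\|\le2qL$. Also,

$$\sum_iE\|\xi_i''\|^2\le qE\{\|S_n\|^21(\|S_n\|>L)\}.$$

Uniform integrability now gives Lindeberg's condition for $\xi_i/\sqrt q$. Thus, $\bar S/\sqrt q$ is tight, and each of its limit laws is $N(0,\Sigma)$ with $\Sigma\preceq I$.

For fixed $L$, each entry of $\hat\nu_n\{ss^T1(\|s\|\le L)\}$ has variance $O(q+1/M)$. Fix a small $\eta>0$, and take $L$ large. We have $e^t\ge1+t$ for all $t$, and $e^t\ge1+t+(1-\eta)t^2/2$ for small $|t|$. Hence, there is $\delta>0$ such that, with probability tending to one,

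$$\hat\nu_n(e^{\lambda^Ts})\ge1+\lambda^T\bar S+\tfrac12(1-2\eta)\|\lambda\|^2\quad\text{for all }\|\lambda\|\le\delta.$$

Because $\bar S\to0$ in probability, the right side exceeds one on $\|\lambda\|=\delta$ with probability tending to one. By convexity, the infimum over $\lambda$ is then attained inside this ball. Minimizing the quadratic and letting $\eta\downarrow0$ gives $\ell_n(\theta_0)\le\{1+o_P(1)\}\|\bar S\|^2$. The result follows, because $t_\alpha\ge q\chi^2_{k,\alpha}$. ∎

### S5. Proofs of Theorems 3 and 4

**Lemma 3.** *Let random probability measures $\nu_n$ converge in distribution to $\nu$, and let $\hat\nu_n$ be the empirical law of $M$ conditionally independent draws from $\nu_n$. Suppose that $\nu$ satisfies (S.6) almost surely, or that $\ell(\nu)=\infty$ almost surely. Then $\ell(\hat\nu_n)\xrightarrow{D}\ell(\nu)$ in $[0,\infty]$, for slowly growing $M$.*

*Proof.* For fixed $M$, the draws converge jointly to $M$ conditionally independent draws from $\nu$. The statistic is lower semicontinuous in the draws, because it is a supremum of continuous functions. For draws from $\nu$, the strong law at each fixed $\lambda$ shows that its lower limit as $M\to\infty$ is at least $\ell(\nu)$. Hence,

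$$\liminf_{M\to\infty}\liminf_{n\to\infty}\Pr\{\ell(\hat\nu_n)>t\}\ge\Pr\{\ell(\nu)>t\}.$$

A diagonal argument over rational $t$ gives this lower bound for slowly growing $M$. The matching upper bound is trivial if $\ell(\nu)=\infty$. Otherwise, it is (S.8), whose proof used only weak convergence and (S.6). ∎

*Proof of Theorem 3.* For (i), take $\lambda=-\delta A_n^Th/\|h\|$ with the sign that gives the following bound in (2.2):

$$\tfrac12\ell_n(\theta_0+A_n^{-1}h)\ge\delta\|h\|-\log\hat\nu_n(e^{\delta\|s\|}).$$

Explicitly, the required choice is $+\delta A_n^Th/\|h\|$, for which the exponent at a replicate $s$ is at most $\delta\|s\|-\delta\|h\|$. Choose $L_n\to\infty$ so slowly that $E\exp\{\delta\min(\|S_n\|,L_n)\}$ is bounded. If $M_n\Pr(\|S_n\|>L_n)\to0$, then $\hat\nu_n(e^{\delta\|s\|})=O_P(1)$, which proves (i).

For (ii), apply Lemma 3 to the conditional law of $\sqrt n(\tilde\theta_n-\hat\theta_n)-h$, whose limit is $N(-h,v\Omega)$. For slowly growing $M$ and every rational vector $h$,

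$$\ell_n(\hat\theta_n+h/\sqrt n)\to h^T\Omega^{-1}h/v\quad\text{in probability.}$$

The left side is convex in $h$, so the convergence is locally uniform in probability. The limit is a positive definite quadratic, so the level sets converge. Finally, $vt_\alpha=\kappa^2\chi^2_{k,\alpha}$, because $vc=1+b^2q^2/(1-q)$. ∎

*Proof of Theorem 4.* For (i), put $j=k-1$, and let the $Z_i$ be i.i.d. $N(0,I_j)$. Estimate their mean and its squared norm by

$$\tilde\theta_n=\Big(\bar Z,\ \|\bar Z\|^2-j\Big/\sum_iU_i\Big),$$

where $\bar Z$ is the unweighted subsample mean. Let $A_n=\operatorname{diag}(\sqrt{nq}\,I_j,nq)$ and $X_n=\sum_iU_iZ_i/\sqrt{nq}$. Then $S_n=g(X_n)+o_P(1)$, where $g(x)=(x,\|x\|^2-j)$. This gives Assumption 1. Assumption 2 holds because $\max_i\|Z_i\|=O_P(\sqrt{\log n})$.

By the conditional central limit theorem, the law of $X_n$ given the data converges in distribution to $P_\Gamma$. The logarithm of the density of $N(0,I_j)$ with respect to $P_\Gamma$ is an affine function of $g$. Therefore, with $P_0=N(0,I_j)$, equality holds in (S.2) for some $\lambda$. It follows that

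$$\ell(P_\Gamma;g)=c\|\Gamma\|^2+j\{c-\log(1+c)\}.$$

Lemma 3 completes the proof of (i).

For (ii), let $Z_i=(i,y_i)$, where the $y_i$ are i.i.d. $N(\theta_0,I_k)$. Let $\beta=(\theta,\gamma_1,\dots,\gamma_n)$, and for $\eta>0$ put

$$f(\beta,Z_i)=\|y_i-\theta-\gamma_i\|^2+\frac{\eta}{n}\sum_{j=1}^n\|\gamma_j\|^2.$$

The population minimizer is $(\theta_0,0,\dots,0)$. With $\bar W=n^{-1}\sum_iW_i$, minimizing (2.1) first over the $\gamma_i$ gives

$$\tilde\theta_n=\frac{\sum_i\omega_iy_i}{\sum_i\omega_i},\qquad\omega_i=\frac{W_i}{W_i+\eta\bar W}.$$

For a nonempty subsample, $\omega_i\to U_i$ as $\eta\downarrow0$. Choose $\eta=\eta_n$ so small that, with probability tending to one, $\tilde\theta_n$ and all the $\tilde\theta_n^{(i)}$ are within $1/n$ of the corresponding unweighted subsample means.

Assumptions 1 and 2 then hold with $A_n=\sqrt{nq}\,I$. The conditional law of $S_n$ converges in distribution to $P_\Gamma$, and $\ell(P_\Gamma)=c\|\Gamma\|^2$. If $q=1$, the limit is instead the point mass at $\Gamma\ne0$, for which $\ell=\infty$. Lemma 3 gives both conclusions. ∎
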